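\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{corol}{Corollary}

\title{Optimal quantum algorithms for testing statistical difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two unknown distributions $p$ and $q$ on $N$ points are given by oracles, and $\|p-q\|_1$ is known to be either at most $a$ or at least $b$. What does it cost a quantum computer to find out which? Bravyi, Harrow and Hassidim showed that $O(N^{1/2})$ queries suffice if the gap $b-a$ is constant, and $O(N^{1/3})$ if in addition $b=2$. We determine the query complexity for all thresholds with a constant gap. It is $\Theta(N^{1/3}+\sqrt{\alpha N/\Lambda})$, where $\alpha=1-b/2$ and $\Lambda=\log(2+\min\{\alpha/a,\alpha^3N\})$. In particular, every exponent between $1/3$ and $1/2$ occurs. For all thresholds with a gap as small as $2/N$ we determine the complexity up to logarithmic factors. We also show that testing Uniformity with $L_1$-tolerance $a$ takes $\Theta(N^{1/3}+\sqrt{aN})$ queries.
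\end{abstract}

\section{Introduction}
\subsection{Problem statement and main results}

Consider two devices, each producing random elements of $[N]=\{1,\ldots,N\}$. One would like to compare their output distributions without running them long enough to learn either one. Bravyi, Harrow and Hassidim~\cite{BHH} studied this task for quantum computers. In their model a distribution $p$ is given by an oracle $O_p:[S]\to[N]$, where $p_i$ is the fraction of inputs mapped to $i$. A tester may query the oracle in superposition. It must be correct with probability $2/3$ on all oracles satisfying the promise, and its query bound may not depend on $S$. We treat two problems in this model.

\begin{problem}[\bf Statistical Difference]${}$\\
{\rm\underline{Instance:}} Thresholds $0\le a<b\le2$ and oracles for distributions $p,q$ on $[N]$.\\
{\rm\underline{Promise:}} The pair is close, $\|p-q\|_1\le a$, or far, $\|p-q\|_1\ge b$.\\
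Report whether it is close or far.
\end{problem}

\begin{problem}[\bf Tolerant Uniformity]${}$\\
{\rm\underline{Instance:}} Thresholds $0\le a<b\le2$ and an oracle for a distribution $p$ on $[N]$.\\
{\rm\underline{Promise:}} The $L_1$-distance from $p$ to the uniform distribution is at most $a$ or at least $b$.\\
Report which bound holds.
\end{problem}

Let $Q=Q(N,a,b)$ be the quantum query complexity of the first problem. For a constant gap $b-a$, the three main theorems of~\cite{BHH} give $Q=O(N^{1/2})$, the better bound $Q=O(N^{1/3})$ when $b=2$ (Orthogonality), and $O(N^{1/3})$ queries for the second problem when $a=0$ (Uniformity). We strengthen all three. The thresholds may depend on $N$ throughout. It is convenient to work with the {\em overlap} $\ov(p,q)=\sum_i\min(p_i,q_i)=1-\frac12\|p-q\|_1$ and to put
\[
\alpha=1-\frac b2,\qquad \beta=1-\frac a2,\qquad \epsilon=\beta-\alpha,\qquad
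\Lambda=\log\Bigl(2+\min\Bigl\{\frac{\alpha}{a},\,\alpha^3N\Bigr\}\Bigr).
\]
Here $\alpha/a=\infty$ if $a=0$. Close pairs have overlap at least $\beta$, and far pairs have overlap at most $\alpha$.

\begin{theorem}\label{thm:main}
If $b-a$ is bounded below by a positive constant, then
\[
Q=\Theta\Bigl(N^{1/3}+\sqrt{\alpha N/\Lambda}\Bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:gap}
Let $\epsilon\ge1/N$ and $B=N^{1/3}\beta^{-2/3}+\sqrt{\alpha N}/\epsilon$. Then
\[
\Omega\bigl(B/\sqrt{\log N}\bigr)\le Q\le O\bigl(B\log(2\beta/\epsilon)\bigr).
\]
If moreover $\alpha\le\min\{\beta/2,a\}$ and $\beta\ge(\log N)^3/N$, then $Q=\Theta(B)$.
\end{theorem}

\begin{theorem}\label{thm:unif}
Fix $0<b\le1/2$. For all $a\le b/2$, the quantum query complexity of Tolerant Uniformity is $\Theta(N^{1/3}+\sqrt{aN})$.
\end{theorem}

By Theorem~\ref{thm:main}, the bound $O(N^{1/2})$ is optimal for every fixed pair $0<a<b<2$, and it can be beaten whenever $a\to0$ or $b\to2$. Near $b=2$ the saving is polynomial. For example, $a=1$ and $b=2-N^{-1/5}$ give $Q=\Theta(N^{2/5})$. Both Orthogonality and Uniformity remain testable with $O(N^{1/3})$ queries under $L_1$-noise of order $N^{-1/3}$, and this is the largest such noise level. Theorem~\ref{thm:gap} with $\alpha=0$ replaces the bound $O(N^{1/3}/\beta)$ of~\cite{BHH} for Orthogonality by $\Theta(N^{1/3}/\beta^{2/3})$.

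Later algorithms improved the dependence on the gap and kept the factor $\sqrt N$ for two unknown distributions. Montanaro~\cite{Mon} estimates the distance with $\tilde O(\sqrt N/\epsilon^{5/2})$ queries. For $a=0$, Gily\'en and Li~\cite{GL} use $\tilde O(\sqrt N/b)$ queries, and Luo, Wang and Li~\cite{LWL} use $O(\sqrt N/b)$. Canonne, Kothari and O'Donnell~\cite{CKO} test Uniformity with $O(\min\{N^{1/3}b^{-4/3},\sqrt N/b\})$ queries.

As for lower bounds, $\Omega(N^{1/3})$ is known for Orthogonality~\cite{BHH} and for Uniformity~\cite{CFMW}. Bun, Kothari and Thaler~\cite{BKT} proved $\tilde\Omega(\sqrt N)$ for estimating the distance within some small constant. Chen, Wang and Zhang~\cite{CWZ} proved $\Omega(\epsilon^{-1}\sqrt{N/\log(N/\epsilon)})$ for estimating it within $\epsilon$, in the weaker model of state-preparation oracles. Their method takes the square root of a classical bound. Applied to the bounds of Canonne, Jain, Kamath and Li~\cite{CJKL}, it yields the term $\sqrt{aN}$ of Theorem~\ref{thm:unif} in that model, up to a logarithmic factor. Kayal, Magniez, Sen and Szab\'o~\cite{KMSS} recently proved $\Omega(\sqrt N)$, with no logarithmic loss, for the closely related problem of image size testing. These results do not determine how $Q$ depends on the thresholds.

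\subsection{Discussion and open problems}

The $O(N^{1/3})$ testers of~\cite{BHH} count collisions. They fail under noise because a few heavy elements of small total probability can produce almost all collisions. We use a damped collision count instead,
\begin{equation}\label{eq:F}
F_t(p,q)=\sum_{i=1}^N\frac{p_iq_i}{p_i+q_i+t},
\end{equation}
and show that the damping costs only an {\em additive} $O(t^{-1/2})$ queries. Similar denominators appear in classical testers~\cite{CDVV}. Our proof uses the dual adversary method~\cite{LMRSS} in a form suited to state-generating oracles, which is due to Belovs~\cite{Bel15,Bel19}. The factor $\sqrt\Lambda$ has a different source. If $a$ is small, the boundary between light and heavy elements can be placed at any of about $\Lambda$ scales, and most of these scales carry little probability.

The lower bounds hide light elements behind heavy ones, as in~\cite{BFRSW,Val}, and match low moments, as in~\cite{RRSS}. Like~\cite{KMSS}, we move continuously between two product priors. We analyze this motion in Zhandry's compressed oracle~\cite{Zha}, in its version for product distributions~\cite{HM}. The main new step is Lemma~\ref{lem:flow}, which passes the unmatched moments along a sequence of increasingly heavy elements and bounds the cost of each step.

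Several questions remain. We do not close the logarithmic gap in Theorem~\ref{thm:gap}, and we do not determine the dependence on $b$ in Theorem~\ref{thm:unif}. Our bounds count queries only; we do not know whether they can be matched in running time.

Section~\ref{sec:prelim} collects the algorithmic tools. Sections~\ref{sec:overlap}, \ref{sec:unif} and~\ref{sec:small} prove the upper bounds of Theorems~\ref{thm:gap}, \ref{thm:unif} and~\ref{thm:main}, respectively. All lower bounds are in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

We assume that $N$ is large, take logarithms to base two, and write $f\lesssim g$ for $f=O(g)$. A query adds $O_p(j)$ or $O_q(j)$ modulo $N+1$ to an answer register. Inverse and controlled queries are allowed. We use three known results.
\begin{itemize}
\item {\em Amplitude estimation}~\cite{BHMT}. For $A\subseteq[N]$, one can estimate $p(A)$ within $\sqrt{p(A)}/M+1/M^2$, with probability $0.999$, using $O(M)$ queries.
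\item {\em Search}~\cite{BBHT}. If an unknown number $j\ge1$ of $M$ items are marked, one of them can be found with $O(\sqrt{M/j})$ expected queries. Whether any item is marked can be decided with error $\delta\le1/3$ using $O(\sqrt M\log(1/\delta))$ queries.
\item {\em Effective spectral gap}~\cite{LMRSS}. Let $P,\Gamma$ be projectors and $\Gamma w=0$. The component of $Pw$ in the eigenspaces of $(2P-I)(2\Gamma-I)$ with phases in $[-\theta,\theta]$ has norm at most $\theta\|w\|/2$.
\end{itemize}

Let $\psi_i=S^{-1/2}\sum_{j:O_p(j)=i}|j,i\ra$ and $\psi=\sum_i\psi_i$, so that $\|\psi_i\|^2=p_i$. Define $\chi_i$ and $\chi$ in the same way from $O_q$. The real unit vector $\phi=(\psi\oplus\chi)/\sqrt2$ can be prepared with $O(1)$ queries.

Fix $S$, and let $\cX,\cX'$ be the two finite sets of oracle pairs to be distinguished. Unprimed quantities will depend only on an input from $\cX$, and primed ones only on an input from $\cX'$. A {\em kernel} is a function on $\cX\times\cX'$. It has {\em cost} at most $W$ if it can be written as
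\begin{equation}\label{eq:cost}
\la u,(\phi-\phi')\otimes v'\ra+\la(\phi-\phi')\otimes v,u'\ra,
\qquad \|u\|^2+\|v\|^2\le W,\quad \|u'\|^2+\|v'\|^2\le W.
\end{equation}
Only finitely many vectors occur, so all spaces may be taken finite-dimensional. Direct sums show that cost is subadditive. Tensor products show that multiplying a kernel by $\la w,w'\ra$ multiplies its cost by at most $\|w\|\|w'\|$. Here and below, a norm in a cost bound stands for its maximum over inputs. By rescaling,
\begin{equation}\label{eq:rule1}
\sum_i\la u_i,(\psi_i-\psi_i')\otimes v'\ra
\quad\text{has cost}\quad O\Bigl(\bigl(\textstyle\sum_i\|u_i\|^2\bigr)^{1/2}\|v'\|\Bigr).
\end{equation}
The same holds with $\chi$ in place of $\psi$, and with the two inputs exchanged. For $A=\bigoplus_iA_i$ put $\|A\|_p^2=\sum_ip_i\|A_i\|^2$. Since $p_i-p_i'=\la\psi_i,\psi_i-\psi_i'\ra+\la\psi_i-\psi_i',\psi_i'\ra$, two uses of (\ref{eq:rule1}) show that
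\begin{equation}\label{eq:rule2}
\sum_i\la A_i,B_i'\ra(p_i-p_i')
\quad\text{has cost}\quad O\bigl(\|A\|_p\|B'\|+\|A\|\|B'\|_{p'}\bigr),
\end{equation}
and likewise for $q$. The next lemma is a form of the adversary upper bound of~\cite{LMRSS,Bel15}. We include its short proof.

\begin{lemma}\label{lem:adv}
If the constant kernel $1$ has cost at most $W$, then $O(W)$ queries distinguish $\cX$ from $\cX'$.
\end{lemma}
\begin{proof}
Adjoin a unit vector $e_0$ orthogonal to all states $\phi$. Let $\Pi$ project onto the vectors $(e_0+\phi)\otimes w$, and let $P=(I-\Pi)\oplus\Pi$. The reflection $2P-I$ takes $O(1)$ queries. Given (\ref{eq:cost}), set $\tilde u=e_0\otimes(\la\phi|\otimes I)u-u$, define $\tilde u'$ similarly, and put
\[
f=\tilde u\oplus\bigl((e_0+\phi)\otimes v\bigr),\qquad g'=\bigl((e_0+\phi')\otimes v'\bigr)\oplus(-\tilde u').
\]
Then $Pf=f$, $P'g'=0$ and $\la f,g'\ra=1$. Rescale so that $\|f\|\le0.1$ and $\|g'\|\le20W$. Adjoin another unit vector $e$, fixed by every $P$ and $P'$. Let $\Gamma$ project onto the span of the vectors $e+f$ over all inputs in $\cX$.

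For an input in $\cX$, the unitary $(2P-I)(2\Gamma-I)$ fixes $e+f$. For an input in $\cX'$, we have $\Gamma(e-g')=0$ and $P'(e-g')=e$. By the effective spectral gap bound, phase estimation on $e$ with precision a small multiple of $1/W$ separates the two cases.
\end{proof}

\begin{corol}\label{cor:div}
Let $F\ge\varphi>0$ on $\cX$ and $0\le F'\le(1-\eta)\varphi$ on $\cX'$. Suppose that, for some kernel $G$, the kernels $1-G$ and $G\cdot(F-F')/F$ have costs at most $W_0$ and $W_1$. Then $O(W_0+W_1/\eta)$ queries suffice.
\end{corol}
\begin{proof}
Write $1=(1-G)+G\,\frac{F-F'}{F}\sum_{j\ge0}(F'/F)^j$. The series is an inner product $\la w,w'\ra$ with $\|w\|^2,\|w'\|^2\le\sum_j(1-\eta)^j=1/\eta$.
\end{proof}

\section{Quantum algorithms for testing the overlap}\label{sec:overlap}

This section gives the upper bound of Theorem~\ref{thm:gap}. The main tool, used again in the next two sections, is a test for the functional (\ref{eq:F}).

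\begin{lemma}\label{lem:F}
Let $t,\varphi>0$ and $0<\eta<1$, and let $k\ge1$ be an integer. One can distinguish $F_t(p,q)\ge\varphi$ from $F_t(p,q)\le(1-\eta)\varphi$ with
\[
O\Bigl(k+\frac1\eta\Bigl(\frac1{\sqrt\varphi}+\frac1{\sqrt{kt\varphi}}+\frac1{\sqrt t}\Bigr)\Bigr)\quad\text{queries.}
\]
\end{lemma}

The upper bound follows from the next two lemmas. Use the first if $\alpha\le\beta/6$ and the second otherwise.

\begin{lemma}\label{lem:U1}
If $\alpha\le\beta/6$, then $Q\lesssim N^{1/3}\beta^{-2/3}+\sqrt{\alpha N}/\beta$.
\end{lemma}

\begin{lemma}\label{lem:U2}
For all thresholds, $Q\lesssim\epsilon^{-1}\sqrt{\beta N}\,\log(2\beta/\epsilon)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:U1}]
Choose $t$ with $Nt=\min\{\beta^2/(6\alpha),\beta\sqrt N\}\ge\beta$, and let $\varphi=\beta^2/(3Nt)\ge2\alpha$. A far pair has $F_t\le\ov(p,q)\le\varphi/2$. For a close pair put $m_i=\min(p_i,q_i)$. Each term of $F_t$ is nondecreasing in $p_i$ and $q_i$, so Cauchy--Schwarz gives
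\[
F_t\ge\sum_i\frac{m_i^2}{2m_i+t}\ge\frac{\beta^2}{2\beta+Nt}\ge\varphi.
\]
Lemma~\ref{lem:F} now uses $O(k+\sqrt{N/k}/\beta+N^{1/4}\beta^{-1/2}+\sqrt{\alpha N}/\beta)$ queries. Take $k=\lceil N^{1/3}\beta^{-2/3}\rceil$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:F}}

We apply Corollary~\ref{cor:div} with $F=F_t(p,q)$ and $G=\la\psi,\psi'\ra^{k-1}$. This choice corresponds to holding $k-1$ samples of $p$. The kernel $1-G=\la\psi,\psi-\psi'\ra\sum_{l=0}^{k-2}\la\psi,\psi'\ra^l$ has cost $O(k)$.

Let $g_i=1/(p_i+q_i+t)$ and $Y_i=\psi_i\otimes\chi_i$. Then $F=\sum_ig_i\|Y_i\|^2$, and
\begin{equation}\label{eq:three}
F-F'=\sum_ig_i\la Y_i,Y_i-Y_i'\ra+\sum_ig_i'\la Y_i-Y_i',Y_i'\ra+\sum_i(g_i-g_i')\la Y_i,Y_i'\ra.
\end{equation}
We bound the cost of each sum after multiplication by $G/F$, using
\begin{equation}\label{eq:sums}
\sum_ig_i^2p_iq_i\le F/t,\qquad \sum_ig_i^2p_iq_i(p_i+q_i)\le F.
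\end{equation}

For the first sum, define $\xi_i=\frac1k\sum_{l=1}^k\psi^{\otimes(l-1)}\otimes\psi_i\otimes\psi^{\otimes(k-l)}$. We have $\la\xi_i,\psi'^{\otimes k}\ra=G\la\psi_i,\psi_i'\ra$ and $\|\xi_i\|^2\le p_i/k+p_i^2$. Hence
\[
G\la Y_i,Y_i-Y_i'\ra=G\la q_i\psi_i,\psi_i-\psi_i'\ra+\la\chi_i\otimes\xi_i,(\chi_i-\chi_i')\otimes\psi'^{\otimes k}\ra.
\]
By (\ref{eq:rule1}), (\ref{eq:sums}) and $F\ge\varphi$, the first sum contributes cost $O(\varphi^{-1/2}+(kt\varphi)^{-1/2})$. The second sum is symmetric and obeys the same bound, because $F'\le\varphi\le F$.

The third sum equals $-\sum_i\la g_iY_i,g_i'Y_i'\ra(p_i-p_i'+q_i-q_i')$. Apply (\ref{eq:rule2}) with $A_i=g_iY_i/F$ and $B_i'=g_i'Y_i'$. By (\ref{eq:sums}),
\[
\|A\|\le(t\varphi)^{-1/2},\quad \|A\|_p\le\varphi^{-1/2},\quad \|B'\|\le(\varphi/t)^{1/2},\quad \|B'\|_{p'}\le\varphi^{1/2},
\]
and likewise for $q$. This sum therefore contributes $O(t^{-1/2})$. \qed

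\subsection{Proof of Lemma~\ref{lem:U2}}

Let $\theta_i=q_i/(p_i+q_i)$, with $0/0=0$, and $H_i=p_i\theta_i=q_i(1-\theta_i)$. Then $\min(p_i,q_i)=H_ih(\theta_i)$, where $h(\theta)=1/\max(\theta,1-\theta)\ge1$. The $1$-periodic extension of $h$ is continuous and piecewise smooth, so its $j$th Fourier coefficient is $O(j^{-2})$. Thus a Fourier partial sum $f$ of degree $O(\beta/\epsilon)$ satisfies $|f-h|\le\epsilon/(4\beta)$. The functional $F=\sum_iH_if(\theta_i)$ is within a factor $1\pm\epsilon/(4\beta)$ of the overlap. We apply Corollary~\ref{cor:div} with $G=1$, $\varphi=\beta-\epsilon/4$ and $\eta=\epsilon/(2\beta)$.

Drop the index $i$ and let $D=\int_0^1\frac{df}{d\theta}(\lambda\theta+(1-\lambda)\theta')\,d\lambda$, so that $f(\theta')=f(\theta)+(\theta'-\theta)D$. Substituting $p\theta=q(1-\theta)=H$ and its primed version verifies the identity
\begin{align*}
Hf(\theta)-H'f(\theta')={}&\theta\theta'\,\bigl[f(\theta)-(1-\theta')D\bigr](p-p')\\
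&+(1-\theta)(1-\theta')\,\bigl[f(\theta)+\theta'D\bigr](q-q').
\end{align*}
The Fourier series expresses $D$ as a mixture of products of a unimodular function of $\theta$ and one of $\theta'$, with total weight $O(\log(2\beta/\epsilon))$. So each square bracket is an inner product $\la w(\theta),w'(\theta')\ra$ with $\|w\|\|w'\|\lesssim\log(2\beta/\epsilon)$.

Now use (\ref{eq:rule2}) together with $\sum_i\theta_i^2\le N$ and $\sum_ip_i\theta_i^2\le\ov(p,q)$, and the same bounds for $1-\theta_i$ and $q$. The kernel $(F-F')/F$ has cost $O(\sqrt{N/\beta}\,\log(2\beta/\epsilon))$. Dividing by $\eta$ gives the claim. \qed

\section{Quantum algorithm for Tolerant Uniformity}\label{sec:unif}

Here we prove the upper bound of Theorem~\ref{thm:unif}. If $a>b^2/16$, then $a=\Omega(1)$ and Lemma~\ref{lem:U2} suffices. Otherwise choose $t$ with $Nt=\min\{b^2/(8a),\sqrt N\}\ge2$. Let $u$ be the uniform distribution, $y_i=2p_i+t$ and $y=2/N+t$. Since $p_i^2/y_i=y_i/4-t/2+t^2/(4y_i)$ and $\sum_i(y_i-y)=0$,
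\[
F_t(p,p)-F_t(u,u)=\frac{t^2}{4}\sum_i\Bigl(\frac1{y_i}-\frac1y\Bigr)=\frac{t^2}{y^2}\sum_i\frac{(p_i-1/N)^2}{2p_i+t}.
\]
This is at most $\|p-u\|_1/2$. By Cauchy--Schwarz it is at least $\|p-u\|_1^2/(8Nt)$. It is therefore at most $b^2/(16Nt)$ in one case of the promise and at least $b^2/(8Nt)$ in the other. As $F_t(u,u)=1/(2+Nt)$, Lemma~\ref{lem:F} applies with $\varphi=\Theta(1/(Nt))$ and $\eta=\Omega(1)$. For $k=\lceil N^{1/3}\rceil$ it uses $O(N^{1/3}+\sqrt{Nt}+t^{-1/2})=O(N^{1/3}+\sqrt{aN})$ queries.

\section{Quantum algorithm for a small lower threshold}\label{sec:small}

We turn to the upper bound of Theorem~\ref{thm:main}. Constants in this section may depend on the lower bound for $b-a$. Put $R=\min\{\alpha/a,\alpha^3N\}^{1/5}$. If $R=O(1)$, then $\Lambda=O(1)$ and Lemmas~\ref{lem:U1} and~\ref{lem:U2} give the claim. So assume that $R$ exceeds a large constant. Then $\log R=\Theta(\Lambda)$ and $\alpha\ge N^{-1/3}$. Write
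\[
r=(p+q)/2,\qquad z=p-q,\qquad t=R/(\alpha N).
\]
An oracle for $r$ is obtained by concatenating the two given oracles.

\begin{lemma}\label{lem:pre}
With $O(N^{1/3}+\sqrt{\alpha N/R})$ queries and error probability $0.01$, one can either solve the problem or certify that
\begin{equation}\label{eq:cert}
F_t(r,r)\le2\alpha\qquad\text{and}\qquad\sum_{i:\,r_i>t}|z_i|\le b/2.
\end{equation}
\end{lemma}
\begin{proof}
Let $\eta=b^2/240$ and $E=F_t(r,r)-F_t(p,q)=\frac14\sum_iz_i^2/(2r_i+t)$. Estimate $\min\{F_t(p,q),3\alpha\}$ and $\min\{F_t(r,r),3\alpha\}$ within $\eta\alpha$. This takes a constant number of uses of Lemma~\ref{lem:F} with $\varphi=\Theta(\alpha)$ and $k=\lceil N^{1/3}\rceil$, which is within the stated budget.

Far pairs have $F_t(p,q)\le\alpha$, so answer `close' if the first estimate exceeds $3\alpha/2$. Close pairs have $E\le a/4\le\eta\alpha$, so answer `far' if the second estimate exceeds the first by more than $3\eta\alpha$. In the remaining case $F_t(r,r)\le2\alpha$ and $E\le5\eta$. Cauchy--Schwarz then gives $\sum_{r_i>t}|z_i|\le\sqrt{12E}\le b/2$.
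\end{proof}

Assume (\ref{eq:cert}) from now on. The following test draws samples, deletes the heavy ones, and compares the weights that $p$ and $q$ give to the rest. The constant $C_1$ is large, and $R$ is large compared with $C_1$.

\begin{center}
\fbox{\parbox{15cm}{{\bf FilterTest}

1. Pick $n$ uniformly among the powers of two in $[1/(Rt),1/t]$. Set $k=C_1N/n$.

2. Draw $\mathrm{Poi}(k)$ samples from $p$ and, independently, $\mathrm{Poi}(k)$ samples from $q$. Let $A$ and $B$ be the two sets of values seen.

3. Attach a random input of the oracle for $r$ to each point of a rate-one Poisson process on $[0,n]$, without querying it. Let $D$ be the set of oracle values at these inputs.

4. Compute $A\setminus D$ and $B\setminus D$ by quantum search.

5. Estimate $Z=z(A\setminus D)-z(B\setminus D)$ within $1/(2n)$. Output `far' if the estimate exceeds $1/n$, and `close' otherwise.}}
\end{center}

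\begin{lemma}\label{lem:filter}
{\bf FilterTest} can be implemented with $O(\sqrt{\alpha N/\Lambda})$ queries. It outputs `far' with probability at most $0.1$ on close pairs and at least $0.4$ on far pairs.
\end{lemma}

Lemma~\ref{lem:pre} and a constant number of repetitions of this test give the upper bound of Theorem~\ref{thm:main}.

\begin{proof}
We have $k\le C_1R^2/\alpha$. The definition of $R$ then gives
\[
k\le C_1\sqrt{\alpha N/R},\qquad kt\le C_1R^{-2}\le1,\qquad ka\le C_1R^{-3},\qquad \sqrt n\le\sqrt{\alpha N/R}.
\]

\noindent{\em Part 1: The statistic.}
Fix $n$. Then $Z$ is the sum of the independent variables $Z_i=z_i(1_{i\in A}-1_{i\in B})1_{i\notin D}$, and
\[
\EE Z_i=z_i(e^{-kq_i}-e^{-kp_i})e^{-nr_i}\ge0,\qquad \Pr[Z_i\ne0]\le2kr_ie^{-nr_i}\le k/n.
\]
For a close pair, $\EE|Z|\le ka/n$, so $|Z|\le1/(2n)$ with probability $0.99$.

For a far pair, let $Z_*$ be the sum of the $Z_i$ with $r_i\le t$. By (\ref{eq:cert}), $\Sigma=\sum_{r_i\le t}z_i^2\ge b^2/(4N)$. Since $kt,nt\le1$, we have $\EE Z_*\ge e^{-3}k\Sigma$ and $\mathrm{Var}\,Z_*\le k\Sigma/n$. As $k\Sigma\ge C_1b^2/(4n)$, Chebyshev's inequality gives $Z_*\ge2/n$ with probability $0.99$. Each remaining $Z_i$ takes values in $\{0,\pm|z_i|\}$ and has nonnegative mean, so it stochastically dominates a symmetric variable. Their sum is thus nonnegative with probability at least $1/2$. Hence $\Pr[Z\ge2/n]\ge0.49$.

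\medskip\noindent{\em Part 2: The queries.}
Let $m(u)=\sum_iur_i^2e^{-ur_i}$. Summing over the powers of two $u\le1/t$ gives
\[
\sum_um(u)\lesssim\sum_ir_i\min(1,r_i/t)\lesssim F_t(r,r)\lesssim\alpha.
\]
There are $\Theta(\Lambda)$ choices of $n$. So for every integer $l\ge0$,
\begin{equation}\label{eq:avg}
\EE_n\,m(2^{-l}n)\lesssim\alpha/\Lambda.
\end{equation}

In Step~4, query the points in $[0,1]$ directly. Then process the blocks $(u,2u]$, $u=1,2,4,\ldots,n/2$, in order. In each block, search repeatedly for a point whose value is an undeleted element of $A\cup B$, and delete that element. If the block has $M$ points and contains $h$ such elements, all are found after $O(\sum_{j\le h}\sqrt{M/j})=O(\sqrt{Mh})$ expected queries. To detect the end, pause after $2^j\sqrt M$ search queries, $j=0,1,\ldots$, and check with error $2^{-j}u/(200n)$ whether any such point remains.

The total error of these checks is at most $0.01$. Until an error occurs, a block costs $O(\sqrt{M(h+1)}\log(2n/u))$ expected queries. Moreover $\EE M=u$, and $h$ counts the elements of $A\cup B$ that first occur in this block, so $\EE h\le\sum_i2kr_i\cdot e^{-ur_i}ur_i=2k\,m(u)$. By Cauchy--Schwarz, $kn=C_1N$ and (\ref{eq:avg}), the expected cost of Step~4 is of order at most
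\[
\EE_n\sum_{l\ge1}(l+1)2^{-l/2}\Bigl(\sqrt n+\sqrt{N\,m(2^{-l}n)}\Bigr)\lesssim\sqrt{\alpha N/\Lambda}.
\]
Step~2 satisfies the same bound. Aborting these steps at a large multiple of the bound adds error $0.01$.

For Step~5, let $U=(A\cup B)\setminus D$. Given $n$, we have $\EE\,r(U)\le2k\,m(n)/n$. By (\ref{eq:avg}) and Markov's inequality, $n^2r(U)\lesssim\alpha N/\Lambda$ with probability $0.99$. Amplitude estimation with $O(\sqrt{\alpha N/\Lambda}+\sqrt n)$ queries then finds each of the four probabilities in $Z$ within $1/(8n)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We shall prove three bounds.

\begin{lemma}\label{lem:L1}
If $\beta\ge1/N$, then $Q\gtrsim\min\{N^{1/3}\beta^{-2/3},\sqrt{N/(\beta\log N)}\}$.
\end{lemma}
\begin{lemma}\label{lem:L2}
For all thresholds, $Q\gtrsim\beta^{-1}\sqrt{\alpha N/\Lambda}$.
\end{lemma}
\begin{lemma}\label{lem:L3}
If $1/N\le\epsilon\le\beta/24000$, then $Q\gtrsim\epsilon^{-1}\sqrt{\beta N/\log N}$.
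\end{lemma}

The first two complete the proof of Theorem~\ref{thm:main}. For Theorem~\ref{thm:gap}, the minimum in Lemma~\ref{lem:L1} is at least $N^{1/3}\beta^{-2/3}/\sqrt{\log N}$, and it equals $N^{1/3}\beta^{-2/3}$ when $\beta\ge(\log N)^3/N$. The second term of $B$ comes from Lemma~\ref{lem:L2} if $\epsilon>\beta/24000$ and from Lemma~\ref{lem:L3} otherwise. Here $\Lambda\lesssim\log N$ always, and $\Lambda=O(1)$ when $\alpha\le a$. The lower bound of Theorem~\ref{thm:unif} is proved at the end of Section~\ref{sub:L2}.

\subsection{Oracles with independent entries}

Consider a $T$-query tester, written as a unitary circuit followed by an accepting projector $\Pi$. View $O_p$ and $O_q$ as tables numbered $c=1,2$. Give every table entry a register, called a {\em cell}, with basis $|\bot\ra,|1\ra,\ldots,|N\ra$. For each table fix a symbol as which $\bot$ is read. If all cells of table $c$ are in a state $U_c|\bot\ra$, the tester sees tables with independent entries. After a change of basis, all cells start in $|\bot\ra$, and a query applies $U_c$ to the addressed cell, reads it, and applies $U_c^{-1}$. This is the compressed oracle~\cite{Zha,HM}.

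\begin{lemma}\label{lem:iid}
Suppose the tester accepts, with probability at least $2/3$, all oracles for a rational pair $(\bar p,\bar q)$. Let $\|p-\bar p\|_1+\|q-\bar q\|_1$ be at most a small constant times $T^{-2}$. Then the tester accepts tables with independent entries from $p$ and $q$ with probability at least $0.65$, whenever $S$ is a sufficiently large multiple of the denominators of $\bar p,\bar q$. The same holds for rejection.
\end{lemma}
\begin{proof}
Draw a table with independent entries from $\bar p$. Turn it into an exact table for $\bar p$ by overwriting randomly chosen surplus entries with the missing values in random order. The expected number of changes is $O(\sqrt{NS})$, and the construction is invariant under permutations of $[S]$. So, given the exact table, each entry was changed with probability $O(\sqrt{N/S}/\min_{\bar p_i>0}\bar p_i)$. Do the same for $\bar q$. By the hybrid argument~\cite{BBBV}, the effect on the acceptance probability tends to zero as $S\to\infty$.

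Next, the states $\sum_i\sqrt{p_i}|i\ra$ and $\sum_i\sqrt{\bar p_i}|i\ra$ can be prepared by unitaries at distance at most $\|p-\bar p\|_1^{1/2}$, and similarly for $q$. The compressed oracle uses these unitaries $2T$ times, so replacing $(\bar p,\bar q)$ by $(p,q)$ has a small effect. (This second step is also in~\cite{BM}.)
\end{proof}

Rational pairs are dense among the close pairs and among the far pairs, so irrational probabilities cause no difficulty. Each prior below has finite support, so one $S$ serves all its instances.

Put $n=N-3$. Call the symbols $1,\ldots,n$ {\em sites} and the other three {\em spares}. We read $\bot$ either as a common spare or as a different private spare in each table. Give site $i$ a point $x_i=(x_{i1},x_{i2})\in[0,\infty)^2$, and take
\[
U_c=\exp\sum_i\sqrt{x_{ic}}\,\bigl(|i\ra\la\bot|-|\bot\ra\la i|\bigr),\qquad \Theta_c^2=\sum_ix_{ic}.
\]
The resulting distribution $p$ is
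\begin{equation}\label{eq:p}
p_i=x_{i1}\,\frac{\sin^2\Theta_1}{\Theta_1^2},\qquad p_\bot=\cos^2\Theta_1,
\end{equation}
and $q$ is given by the same formula with $c=2$.

The points $x_i$ will be drawn independently from a prior $\mu_s=\mu_0+s\nu$, $0\le s\le1$, on a finite set of {\em types}. Each type is a point of $[0,\infty)^2$, and two types may lie at the same point. All types have positive weight for $0<s<1$. Let $P(s)$ be the average acceptance probability. If $\mu_0$ and $\mu_1$ produce the two sides of the promise with probability at least $0.9$ each, Lemma~\ref{lem:iid} gives
\begin{equation}\label{eq:sep}
|P(1)-P(0)|\ge1/6.
\end{equation}
The next two subsections bound $dP/ds$. In them we fix $0<s<1$ and write $\mu=\mu_s$.

\subsection{Changing one site}

Let $A_{ic}$ apply $|i\ra\la\bot|$ to the addressed cell if table $c$ is being queried, and let it be zero otherwise. These are partial isometries with mutually orthogonal ranges, and $A_{i1}^\dag,A_{i2}^\dag$ also have orthogonal ranges. Put $V=\sum_{i,c}\sqrt{x_{ic}}A_{ic}$. An application of $U_c^{\pm1}$ is a {\em rotation}, that is, the evolution $\dot\Psi=\pm(V-V^\dag)\Psi$ for unit time.

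The {\em count} of site $i$ is $k=(k_1,k_2)$, where $k_c$ is the number of cells of table $c$ holding $i$. The operator $A_{ic}$ raises this count by the unit vector $e_c$. All operations other than rotations preserve all counts. We write $|k|=k_1+k_2$ and $x^k=x_1^{k_1}x_2^{k_2}$, with $0^0=1$.

Set $\tau=4T$. A {\em run} starts from an input-independent unit vector with all cells in $|\bot\ra$. It consists of at most $\tau$ rotations, interleaved with input-independent contractions that preserve the counts. At most $\tau$ cells differ from $\bot$ at any time.

Fix a run, a time, a site $i$, and the types of the other sites. For $x\in\mathbb C^2$, replace the terms $\sqrt{x_{ic}}(A_{ic}-A_{ic}^\dag)$ of the generator by $A_{ic}-x_cA_{ic}^\dag$. Let $\Psi_{i,k}(x)$ be the component of the resulting vector in which site $i$ has count $k$. It is an entire function of $x$. Multiplication by $x^{k/2}$ intertwines the new generator with the old one. So, if site $i$ has type $x$, the true state is
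\[
\Psi=\sum_kx^{k/2}\,\Psi_{i,k}(x).
\]
Collect the vectors $\Psi_{i,k}(x)$, over all $i$ and all types of the other sites, into one vector $\Psi_k(x)$. Define
\[
\|\Psi_k(x)\|^2=\sum_i\EE\|\Psi_{i,k}(x)\|^2,\qquad \|\Psi(x)\|_w^2=\sum_kw^k\|\Psi_k(x)\|^2\quad(w\in[0,\infty)^2).
\]
Then $\mu(x)x^k\|\Psi_k(x)\|^2$ is the expected number of sites with type $x$ and count $k$. In particular,
\begin{equation}\label{eq:triv}
\mu(x)\,x_c\,\|\Psi_{e_c}(x)\|^2\le\tau.
\end{equation}

\begin{lemma}\label{lem:site}
For each run and time there are numbers $\rho(y)\ge0$ with $\sum_y\rho(y)\le1$ such that the following holds for every type $y$.
\begin{enumerate}
\item[(i)] If $0\le x\le y$ coordinatewise, then, with $0/0=0$,
\[
\|\Psi(x)-\Psi(y)\|_x\le\tau\sqrt{\rho(y)/\mu(y)}\;\max_c\frac{y_c-x_c}{\sqrt{y_c}}.
\]
\item[(ii)] If $y=(\lambda,\lambda)$ with $0<\lambda\le\tau^{-2}$, and $x\in\mathbb C^2$ satisfies $|x_1|,|x_2|\le\lambda$, then $\|\Psi(x)-\Psi(y)\|_y\lesssim\tau\sqrt{\lambda/\mu(y)}$.
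\end{enumerate}
\end{lemma}
\begin{proof}
Fix $i$ and the other types. Let $E=\sum_kw^{k/2}(\Psi_{i,k}(x)-\Psi_{i,k}(y))$, where $w=x$ in (i) and $w=y$ in (ii). Initially $E=0$, and the contractions do not increase $\|E\|$. During a rotation,
\[
\pm\dot E=GE+\sum_c(y_c-x_c)\sum_kw^{k/2}A_{ic}^\dag\Psi_{i,k+e_c}(y).
\]
In (i), $G$ is the true generator for $x_i=x$, so it is skew-adjoint. In (ii), $G$ is the true generator for $x_i=y$ plus $\sum_c(\lambda-x_c)\lambda^{-1/2}A_{ic}^\dag$, an operator of norm at most $2\sqrt\lambda$.

Let $\Psi$ be the true state for $x_i=y$, and $d=\max_c|y_c-x_c|/\sqrt{y_c}$. Since $w\le y$, the inhomogeneous term has squared norm at most $d^2\sum_c\|A_{ic}^\dag\Psi\|^2$. Integrating over time and applying Cauchy--Schwarz gives
\[
\|E\|^2\le\tau d^2\int\sum_c\|A_{ic}^\dag\Psi\|^2
\]
in case (i). In case (ii) there is an extra factor $e^{4\tau\sqrt\lambda}\le e^4$, and $d\le2\sqrt\lambda$. Sum over $i$, average over the other types, and set $\rho(y)=\tau^{-1}\int\EE\sum_{i,c}1_{x_i=y}\|A_{ic}^\dag\Psi\|^2$. These numbers sum to at most one because $\sum_{i,c}A_{ic}A_{ic}^\dag\le I$.
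\end{proof}

Let $\cN(y)$ be the supremum, over runs and times, of the expected number of sites with type $y$ and nonzero count. Let $\sigma(y)$ be the supremum of $\|\Psi_{e_c}(y)\|$ over runs, times and $c$. Clearly $\cN(y)\le\tau$.

\begin{lemma}\label{lem:count}
If $y=(\lambda,\lambda)$, then $\cN(y)\le4\lambda\mu(y)\sigma(y)^2+2\tau^2\lambda$.
\end{lemma}
\begin{proof}
The expected number of sites with type $y$ and $|k|=1$ is at most $M=2\lambda\mu(y)\sigma(y)^2$. Let the operator $H$ count the sites with type $y$ and $|k|\ge2$. Then $[H,V]=\sqrt\lambda\sum_{i,c}A_{ic}\Pi_i$, where $\Pi_i$ projects onto site $i$ having type $y$ and $|k|=1$. The ranges are orthogonal, so $\EE\|[H,V]\Psi\|^2\le2\lambda M$. During a rotation, the derivative of $\EE\la\Psi,H\Psi\ra$ is $\pm2\,\mathrm{Re}\,\EE\la\Psi,[H,V]\Psi\ra$. Contractions do not increase this quantity. It is therefore at most $2\tau\sqrt{2\lambda M}\le M+2\tau^2\lambda$.
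\end{proof}

\subsection{Changing the prior}

A {\em ladder} is a rooted tree of types of the following shape. Its {\em rungs} are $h_j=(\lambda_j,\lambda_j)$ with $0<\lambda_0<\dots<\lambda_J$, and $h_{j+1}$ is the parent of $h_j$. Each rung $h_j$ may also have up to eight other children $x\le h_j$, called {\em leaves}. Assume that $\nu$ vanishes outside the ladder. Define
\[
g_k(x)=\nu(x)\ \text{ for a leaf},\qquad g_k(x)=x^{-k}\sum_{z}\nu(z)z^k\ \text{ for a rung},
\]
where $z$ ranges over $x$ and its descendants. For an edge from $x$ to its parent $y=(\lambda,\lambda)$, let $D=\max_c(1-x_c/\lambda)$. The {\em price} of this edge is
\[
\frac{\lambda D^2|\nu(x)|}{\mu(y)}\ \text{ if $x$ is a leaf},\qquad
\frac{\lambda D\,\sup_{k,c}\bigl(|g_{k+e_c}(x)-g_k(x)|+D|g_k(x)|\bigr)}{\min\{\mu(x),\mu(y)\}}\ \text{ if $x$ is a rung}.
\]
There is one exception. Write
\[
\square_\ell=\delta_{(\ell,\ell)}+\delta_{(0,0)}-\delta_{(\ell,0)}-\delta_{(0,\ell)}.
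\]
The $k$th moment of this signed measure is $\ell^{|k|}$ if $k_1k_2>0$, and zero otherwise. Suppose that $\nu$ equals $\nu_0\square_\ell$ on four leaves of $y$, with $|\nu_0|\le1$ and $2\ell\le\lambda\le\tau^{-2}$. Then these four edges may be treated as one {\em bundle}, of price $\ell^2/(\lambda\mu(y))$.

\begin{lemma}\label{lem:flow}
Suppose that all prices are at most $\kappa$, and that $g_k(h_J)=0$ for $|k|\le1$. Then
\[
\Bigl|\frac{dP}{ds}\Bigr|\lesssim\tau^2\kappa+\tau\,\frac{\sup_k|g_k(h_J)|}{\mu(h_J)}\sqrt{\lambda_J\,\cN(h_J)}.
\]
\end{lemma}
\begin{proof}
Regard states as functions of all $n$ types, and include the expectation over types in the inner product. We construct a skew-adjoint operator $K$ that reproduces the change of the prior on the initial state and nearly commutes with $V$.

\medskip\noindent{\em Part 1: The operator.}
For an edge from $x$ to its parent $y$, put $f_k(x,y)=-f_k(y,x)=x^kg_k(x)$. Put $f_k=0$ on all other pairs. For a function $v$ on types and $x^k\ne0$, define
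\[
(K_kv)(x)=\frac1{\mu(x)x^k}\sum_yf_k(x,y)v(y).
\]
No type with $x^k=0$ meets an edge with $f_k\ne0$. Since $f_k$ is antisymmetric, $K_k$ is skew-adjoint for the weights $\mu(x)x^k$. Also $\sum_yf_k(x,y)=\nu(x)x^k$, except that at the root one must subtract $x^kg_k(x)$. Hence
\begin{equation}\label{eq:K}
(K_kv)(x)=\frac{\nu(x)}{\mu(x)}v(x)+\sum_y\frac{f_k(x,y)}{\mu(x)x^k}\bigl(v(y)-v(x)\bigr)-1_{x=h_J}\frac{g_k(x)}{\mu(x)}v(x).
\end{equation}
Let $K^{(i)}$ act by $K_k$ on the amplitudes $\Psi_{i,k}(\cdot)$, and by zero on components with $x_i^k=0$. Let $K=\sum_iK^{(i)}$. This operator is skew-adjoint and commutes with every input-independent operation that preserves counts.

Let $\Psi$ be the state of the tester. Let $\Phi$ be obtained by applying $\Pi$ to the final state and evolving backwards to the same time. Both are states of runs. Initially all counts vanish and $\Psi$ does not depend on the types, so (\ref{eq:K}) gives $K\Psi=\sum_i\frac{\nu(x_i)}{\mu(x_i)}\Psi$. The multiplier is the logarithmic derivative of the product prior. Thus $\la\Phi,K\Psi\ra=dP/ds$ initially. At the end, $\mathrm{Re}\la\Pi\Psi,K\Psi\ra=0$. In between, $\la\Phi,K\Psi\ra$ changes only during rotations, at rate $\pm\la\Phi,[K,V-V^\dag]\Psi\ra$. As $[K,V^\dag]=[K,V]^\dag$, we obtain
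\begin{equation}\label{eq:comm}
|dP/ds|\le\tau\sup\|[K,V]\Psi\|,
\end{equation}
where the supremum is over all states of runs.

\medskip\noindent{\em Part 2: The commutator.}
We have $[K,V]=\sum_{i,c}[K^{(i)},\sqrt{x_{ic}}A_{ic}]$. Each term maps into the range of $A_{ic}$, so the terms have orthogonal ranges. The operator $\sqrt{x_{ic}}A_{ic}$ sends the amplitude $\Psi_{i,k}(x)$ to the amplitude $A_{ic}\Psi_{i,k}(x)$ at count $k+e_c$. Therefore
\begin{equation}\label{eq:comm2}
\|[K,V]\Psi\|^2\le\sum_{k,c,x}\mu(x)x^{k+e_c}\bigl\|\bigl((K_{k+e_c}-K_k)\Psi_k\bigr)(x)\bigr\|^2.
\end{equation}
The first term of (\ref{eq:K}) cancels here. The ladder has bounded degree, so at the loss of a constant factor we may treat each edge, each bundle and the root separately.

Consider an edge from $x$ to $y=(\lambda,\lambda)$, and put $\Delta_k=\Psi_k(y)-\Psi_k(x)$ and $g_k=g_k(x)$. Its contributions to $(K_{k+e_c}-K_k)\Psi_k$ at $x$ and at $y$ are
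\[
\frac{g_{k+e_c}-g_k}{\mu(x)}\,\Delta_k\qquad\text{and}\qquad
\frac{x^k}{y^k}\cdot\frac{(x_c/\lambda)g_{k+e_c}-g_k}{\mu(y)}\,\Delta_k.
\]
For a leaf, the first vanishes and the numerator of the second is at most $D|\nu(x)|$ in absolute value. For a rung, both numerators are bounded by the supremum in the price. Lemma~\ref{lem:site}(i) gives $\sum_kx^k\|\Delta_k\|^2\le\tau^2\lambda D^2\rho(y)/\mu(y)$. Since $x^k\le y^k$, the edge contributes $O(\tau^2\kappa^2\rho(y))$ to (\ref{eq:comm2}). All edges together contribute $O(\tau^2\kappa^2)$.

A bundle contributes only at $y$. Its contribution is $\frac{\nu_0}{\mu(y)}\int\varphi_k\,d\square_\ell$, where
\[
\varphi_k(x)=(x/\lambda)^k\,(x_c/\lambda-1)\,\bigl(\Psi_k(y)-\Psi_k(x)\bigr).
\]
The function $\varphi=(\varphi_k)_k$ is entire. By the proof of Lemma~\ref{lem:site}(ii), $\|\varphi(x)\|_y\lesssim\tau\sqrt{\lambda\rho(y)/\mu(y)}$ on the polydisc $|x_1|,|x_2|\le\lambda$. Since $\int\varphi\,d\square_\ell=\int_{[0,\ell]^2}\partial_1\partial_2\varphi$ and $\ell\le\lambda/2$, Cauchy's estimate gives
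\[
\Bigl\|\int\varphi\,d\square_\ell\Bigr\|_y\lesssim(\ell/\lambda)^2\,\tau\sqrt{\lambda\rho(y)/\mu(y)}.
\]
Squaring and multiplying by $\lambda/\mu(y)$ shows that a bundle also contributes $O(\tau^2\kappa^2\rho(y))$.

Finally, the last term of (\ref{eq:K}) gives $-(g_{k+e_c}(h_J)-g_k(h_J))\Psi_k(h_J)/\mu(h_J)$. This vanishes for $k=0$. Its contribution to (\ref{eq:comm2}) is thus $O(\lambda_J\,\cN(h_J)\sup_kg_k(h_J)^2/\mu(h_J)^2)$. Substituting these bounds into (\ref{eq:comm}) proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:L1}: orthogonal pairs}

The ladder has one rung $h_0=(\ell,\ell)$ and three leaves $(\ell,0),(0,\ell),(0,0)$. The prior $\mu_0$ gives weight $\nu_0$ to each of $(\ell,0)$ and $(0,\ell)$, and $\nu=\nu_0\square_\ell$.

If $\beta>1/16$, take $\nu_0=1/2$, $\ell=\pi^2/(2n)$ and a common spare, and put $L=0$. At $s=1$ we have $p=q$. At $s=0$ only the spare is shared. With probability $0.99$ we have $\Theta_c^2=\pi^2/4+O(N^{-1/2})$, so the pair is within $O(1/N)$ of an orthogonal pair. We may assume $T\le N^{1/3}$, and then Lemma~\ref{lem:iid} still gives (\ref{eq:sep}).

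If $\beta\le1/16$, take $\ell=8\beta/n$, $L=\lfloor\log(1/(8\beta))\rfloor$ and private spares. Add types $(2^j\ell,0)$ and $(0,2^j\ell)$ outside the ladder. Each has weight $1/(8L)$ for $1\le j<L$ and weight $1/8$ for $j=L$. Normalization gives $\nu_0\ge1/4$. At $s=0$ the pair is orthogonal. Always $\Theta_c\le1$, so $\sin^2\Theta_c/\Theta_c^2\ge0.7$. At $s=1$, with probability $0.99$ at least $n/5$ sites have type $h_0$, and the overlap is at least $0.7\ell n/5>\beta$. So (\ref{eq:sep}) holds again.

In both cases we claim that
\[
\sigma(h_0)\lesssim\sqrt{\tau N}+\tau L+\tau/\sqrt s.
\]
If $L=0$ and $s\ge1/2$, this follows from (\ref{eq:triv}). Otherwise (\ref{eq:triv}) gives $\|\Psi_{e_1}(2^L\ell,0)\|\lesssim\sqrt{\tau N}$. By Lemma~\ref{lem:site}(i), passing from $y=(2^j\ell,0)$ to $(2^{j-1}\ell,0)$ changes $\Psi_{e_1}$ by $O(\tau\sqrt{L\rho(y)})$. These changes add up to $O(\tau L)$. Passing from $(\ell,0)$ to $h_0$ changes it by $O(\tau/\sqrt s)$, since $\mu(h_0)=s\nu_0$. The case $c=2$ is symmetric.

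Lemma~\ref{lem:count} now gives $\cN(h_0)\lesssim s\ell(\tau N+\tau^2L^2)+\tau^2\ell$. All prices are $O(\ell/s)$, and $g_k(h_0)=\nu_01_{k_1k_2>0}$. By Lemma~\ref{lem:flow},
\[
|dP/ds|\lesssim\frac{\tau^2\ell}{s}+\frac{\tau\ell}{\sqrt s}\bigl(\sqrt{\tau N}+\tau L\bigr).
\]
For $s_0=1/(100n)$, the product priors at $0$ and $s_0$ are within total variation distance $0.01$. Integrating from $s_0$ to $1$ and using $L\le\log N$ gives $1\lesssim\tau^2\ell\log N+\tau^{3/2}\ell\sqrt N$. Since $\ell=\Theta(\beta/N)$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:L2}: small overlap}\label{sub:L2}

Assume $\alpha>0$. The construction has parameters $\ell>0$, $0<m\le1/10$ and an integer $L\ge0$. Put
\[
X_j=2^j/m,\qquad \lambda_j=\ell X_j,\qquad
w_j=\begin{cases}m/X_j&\text{if }j\le L,\\ mX_L/X_j^2&\text{if }j\ge L.\end{cases}
\]
The prior $\mu_0$ gives weight $w_j$ to the rung $h_j$. Attach to $h_0$ the four {\em light} types $\{0,\ell\}^2$. Among these, $\mu_0$ gives weight $\nu_0$ to each of $(\ell,0)$ and $(0,\ell)$, where $\nu_0$ is fixed by normalization. There are two variants.
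\begin{enumerate}
\item[(I)] The ladder ends at $J=L$, and $\nu=\nu_0\square_\ell$.
\item[(II)] The ladder ends at some $J>L$ with $2^J\ge\tau$. The rung $h_L$ has three further leaves $(\lambda_L,0)$, $(0,\lambda_L)$ and $(0,0)$, with initial weights $0$, $0$ and $X_L^{-2}$. We set $\nu=\nu_0(\square_\ell-X_L^{-2}\square_{\lambda_L})$, where the second square is placed on $h_L$ and these leaves.
\end{enumerate}
In both variants $(1-3m^2)/2\le\nu_0\le1/2$ and $\mu_s(h_j)\ge w_j/2$.

\medskip\noindent{\em Part 1: The priors are hard to distinguish.}
Let $\zeta=\tau^2\ell/m$. Assume that $\zeta\le1$, and in variant (I) that $X_L\ge\tau$. We show that
\begin{equation}\label{eq:zeta}
|dP/ds|\lesssim\sqrt\zeta.
\end{equation}

At every rung, $g_k=0$ unless $k_1k_2>0$. For such $k$ we have $g_k(h_j)=\nu_0X_j^{-|k|}$, except that in variant (II) with $j\ge L$ we have $g_k(h_j)=\nu_0(1-X_L^{|k|-2})X_j^{-|k|}$. The last expression vanishes for $|k|=2$. In all cases,
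\[
|g_k(h_j)|\le\frac{w_j}{mX_j}.
\]
Since $w_{j+1}\ge w_j/4$, every edge between rungs has price $O(\ell/m)$. The three further leaves have price at most $2\lambda_LX_L^{-2}/w_L=2\ell/m$. The light types form a bundle, because $\tau^2\lambda_0=\zeta\le1$, and its price is at most $2\ell/m$. Lemma~\ref{lem:flow} gives
\[
|dP/ds|\lesssim\zeta+\sqrt{\zeta\,\cN(h_J)/(mX_J)}.
\]
It remains to check that $\cN(h_J)\lesssim mX_J$. In variant (II), $\cN(h_J)\le\tau\le2^J=mX_J$.

In variant (I), fix $c$. Some light type $x$ has $x_c=\ell$ and weight at least $1/5$, so $\|\Psi_{e_c}(x)\|^2\le5\tau/\ell$ by (\ref{eq:triv}). Move from $x$ to $h_0$ by Lemma~\ref{lem:site}(ii), and then up the ladder by Lemma~\ref{lem:site}(i). The step ending at $h_j$ changes $\Psi_{e_c}$ by $O(\tau/\sqrt{w_j})$. These bounds form a geometric series, so $\sigma(h_L)\lesssim\sqrt{\tau/\ell}+\tau/\sqrt{w_L}$. By Lemma~\ref{lem:count},
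\[
\cN(h_L)\lesssim m\tau+\tau^2\lambda_L=m\tau+\zeta mX_L\le2mX_L.
\]
This proves (\ref{eq:zeta}). Consequently, (\ref{eq:sep}) forces $T\gtrsim\sqrt{m/\ell}$.

\medskip\noindent{\em Part 2: The priors satisfy the promise.}
Let $Y$ be the sum of $x_{i1}+x_{i2}$ over the sites that are not light. Its mean is $O(n\ell m(L+1))$, and the same bound holds for $Y$ with probability $0.99$. Below, $c_0$ is a sufficiently small constant.

Suppose $\beta\le1/16$. Use variant (II) with $L=0$, $\ell=4\beta/n$, $m=c_0\alpha/\beta$ and private spares. At $s=0$ the overlap is at most $Y\le\alpha$. At $s=1$, with probability $0.98$, we have $\Theta_1,\Theta_2\le1$ and at least $0.45n$ sites have type $(\ell,\ell)$. The overlap is then at least $0.7\cdot0.45\,n\ell>\beta$. Hence $T\gtrsim\sqrt{\alpha N}/\beta$.

Suppose $\beta>1/16$. By Lemma~\ref{lem:L1} we may assume $\alpha\ge N^{-1/3}$. Take $L=\lceil\Lambda\rceil$, $m=c_0\alpha/(L+1)$, $\ell=\pi^2/(4\nu_0n)$ and a common spare. With probability $0.98$,
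\begin{equation}\label{eq:theta}
Y\lesssim m(L+1),\qquad \Theta_c^2=\pi^2/4+O\bigl(m(L+1)+N^{-1/2}\bigr).
\end{equation}
At $s=0$ the overlap is then at most $Y+\cos^2\Theta_1=O(c_0\alpha+1/N)\le\alpha$. For $s=1$ we choose the variant according to the minimum in $\Lambda$.
\begin{itemize}
\item If $\alpha^3N\le\alpha/a$, use variant (I). Then $p=q$. The condition $X_L\ge\tau$ holds whenever $\zeta\le1$, because $m\tau\le\sqrt{m^3N}\le2+\alpha^3N\le2^L$.
\item Otherwise use variant (II). The mean of $\sum_i|x_{i1}-x_{i2}|$ is $O(1/X_L)$. The map (\ref{eq:p}) is Lipschitz in the $L_1$-norm on bounded sets, and $2^L\ge\alpha/a$. So, with probability $0.97$, $\|p-q\|_1=O(c_0\alpha2^{-L})\le a$.
\end{itemize}
In both cases $T\gtrsim\sqrt{mN}\gtrsim\sqrt{\alpha N/\Lambda}$. \qed

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:unif}]
Distinguishing the uniform distribution $u$ from those at distance at least $1/2$ takes $\Omega(N^{1/3})$ queries~\cite{CFMW}. So assume $a\ge N^{-1/3}$. Use variant (II) with $L=0$, $m=c_0a$ and $\ell=\pi^2/(4\nu_0n)$, and apply the tester to $r=(p+q)/2$.

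At $s=0$, with probability $0.97$, the bounds (\ref{eq:theta}) hold and all but $O(m^2n)$ sites are light. Each light site then has $r_i=(1+O(m+N^{-1/2}))/N$, so $\|r-u\|_1=O(m+N^{-1/2})<a$. At $s=1$, with probability $0.99$, $r$ vanishes on at least $0.45n$ sites, so $\|r-u\|_1>1/2$. Thus (\ref{eq:sep}) holds and $T\gtrsim\sqrt{aN}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:L3}: a small gap}

We first reduce from an auxiliary problem. Its inputs are pairs $p,q$ on the sites and a common spare, with $M=\sum_{i\le n}p_i<\beta/2$. The task is to distinguish
\begin{equation}\label{eq:aux}
p=q\qquad\text{from}\qquad\sum_{i\le n}\max(p_i-q_i,0)>3\epsilon.
\end{equation}
Estimate $M$ within $\epsilon/2$ using $O(\sqrt\beta/\epsilon)$ queries. From the estimate, choose a rational $\xi\in[0,1]$ such that $\beta\le M+\xi(1-M)\le\beta+2\epsilon$. Modify each oracle so that the common spare is kept with probability $\xi$ and otherwise becomes a private spare. This can be done by enlarging $S$. The new overlap is at least $\beta$ in the first case of (\ref{eq:aux}), and at most $\beta+2\epsilon-3\epsilon=\alpha$ in the second. So (\ref{eq:aux}) is solvable with $T=O(Q+\sqrt\beta/\epsilon)$ queries. It suffices to show that $T\gtrsim\epsilon^{-1}\sqrt{\beta N/\log N}$, and we may assume $\tau\le N^2$.

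Put $\theta=12000\epsilon/\beta\le1/2$, $\ell=\beta/(400n)$, $\bar\ell=(1-\theta)\ell$ and $J=\lceil10\log N\rceil$. Take rungs and initial weights
\[
\lambda_j=\bar\ell+2^j\theta\ell,\qquad w_j=\frac{\ell}{2(J+1)\lambda_j}\qquad(0\le j\le J).
\]
Attach the leaves $(\ell,\bar\ell)$, $(\bar\ell,\ell)$ and $(\bar\ell,\bar\ell)$ to $h_0=(\ell,\ell)$. Let $\mu_0$ split the remaining weight equally between the first two, so that each gets $\nu_0\ge1/4$. Set
\[
\nu=\nu_0\bigl(\delta_{(\ell,\ell)}+\delta_{(\bar\ell,\bar\ell)}-\delta_{(\ell,\bar\ell)}-\delta_{(\bar\ell,\ell)}\bigr).
\]

The mean of $\sum_i\max_cx_{ic}$ is at most $3n\ell/2$, so $\Theta_1^2,\Theta_2^2<\beta/2$ with probability $0.99$. At $s=1$ we have $p=q$. At $s=0$, the two factors $\sin^2\Theta_c/\Theta_c^2$ are at least $5/6$ and differ by at most $|\Theta_1^2-\Theta_2^2|\le\theta/400$. Each site of type $(\ell,\bar\ell)$ thus has $p_i-q_i>\theta\ell/2$. With probability $0.99$ there are at least $n/5$ such sites, and $\theta\ell n/10=3\epsilon$. Hence (\ref{eq:sep}) holds.

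The leaves have price $O(J\theta^2\ell)$. At the rung $h_j$, put $u=\ell/\lambda_j\le1$, $v=\bar\ell/\lambda_j$ and $d_l=u^l-v^l$. Then $g_k(h_j)=\nu_0d_{k_1}d_{k_2}$. The recursion $d_{l+1}=u^l(u-v)+vd_l$ gives
\[
0\le d_l\le\frac{u-v}{1-v}=2^{-j},\qquad |d_{l+1}-d_l|\le u-v.
\]
The edge from $h_j$ to $h_{j+1}$ has $D\le1-v$. Its price is therefore at most $2(u-v)^2\lambda_{j+1}/w_{j+1}$. This is $O(J\theta^2\ell)$, because $u-v=\theta\ell/\lambda_j$ and $\lambda_{j+1}\le2\lambda_j$.

At the root we have $|g_k|\le4^{-J}$, $\lambda_J\le2^J\ell$ and $\cN(h_J)\le\tau$. The last term in Lemma~\ref{lem:flow} is thus $O(J\tau^{3/2}2^{-J/2})=o(1)$. We conclude that $\tau^2J\theta^2\ell\gtrsim1$, which is the required bound. \qed

\begin{thebibliography}{99}\small

\bibitem{BFRSW} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith, and P.~White. Testing that distributions are close. In {\em FOCS}, 2000.

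\bibitem{BM} M.~Beckmann and C.~Majenz. Quantum oracle distribution switching and applications to Falcon and ring signatures. arXiv:2602.16268.

\bibitem{Bel15} A.~Belovs. Variations on quantum adversary. arXiv:1504.06943.

\bibitem{Bel19} A.~Belovs. Quantum algorithms for classical probability distributions. arXiv:1904.02192.

\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. {\em SIAM J. Comput.}, 26, 1997.

\bibitem{BBHT} M.~Boyer, G.~Brassard, P.~H{\o}yer, and A.~Tapp. Tight bounds on quantum searching. {\em Fortschr. Phys.}, 46, 1998.

\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. {\em Contemp. Math.}, 305, 2002.

\bibitem{BHH} S.~Bravyi, A.~W. Harrow, and A.~Hassidim. Quantum algorithms for testing properties of distributions. arXiv:0907.3920.

\bibitem{BKT} M.~Bun, R.~Kothari, and J.~Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. arXiv:1710.09079.

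\bibitem{CJKL} C.~L. Canonne, A.~Jain, G.~Kamath, and J.~Li. The price of tolerance in distribution testing. In {\em COLT}, 2022.

\bibitem{CKO} C.~L. Canonne, R.~Kothari, and R.~O'Donnell. Uniformity testing when you have the source code. In {\em TQC}, 2025.

\bibitem{CFMW} S.~Chakraborty, E.~Fischer, A.~Matsliah, and R.~de~Wolf. New results on quantum property testing. arXiv:1005.0523.

\bibitem{CDVV} S.-O. Chan, I.~Diakonikolas, G.~Valiant, and P.~Valiant. Optimal algorithms for testing closeness of discrete distributions. In {\em SODA}, 2014.

\bibitem{CWZ} K.~Chen, Q.~Wang, and Z.~Zhang. A list of complexity bounds for property testing by quantum sample-to-query lifting. arXiv:2512.01971.

\bibitem{GL} A.~Gily\'en and T.~Li. Distributional property testing in a quantum world. arXiv:1902.00814.

\bibitem{HM} Y.~Hamoudi and F.~Magniez. Quantum time-space tradeoff for finding multiple collision pairs. In {\em TQC}, 2021.

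\bibitem{KMSS} C.~Kayal, F.~Magniez, S.~Sen, and D.~Szab\'o. Quantum query lower bounds from classical moment matching. arXiv:2611.05117.

\bibitem{LMRSS} T.~Lee, R.~Mittal, B.~W. Reichardt, R.~\v{S}palek, and M.~Szegedy. Quantum query complexity of state conversion. In {\em FOCS}, 2011.

\bibitem{LWL} J.~Luo, Q.~Wang, and L.~Li. Succinct quantum testers for closeness and $k$-wise uniformity of probability distributions. arXiv:2304.12916.

\bibitem{Mon} A.~Montanaro. Quantum speedup of Monte Carlo methods. arXiv:1504.06987.

\bibitem{RRSS} S.~Raskhodnikova, D.~Ron, A.~Shpilka, and A.~Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. {\em SIAM J. Comput.}, 39, 2009.

\bibitem{Val} P.~Valiant. Testing symmetric properties of distributions. In {\em STOC}, 2008.

\bibitem{Zha} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In {\em CRYPTO}, 2019.

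\end{thebibliography}
\end{document}
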